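# On the Strong Semismoothness of Projections onto Spectrahedra outside a Set of Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection onto a spectrahedron is known to be strongly semismooth under constraint nondegeneracy, and it can lose this property when nondegeneracy fails. We prove, with no constraint qualification, that the projection onto any nonempty spectrahedron is strongly semismooth outside a closed set of codimension at least two. Off that set it consists locally of at most two analytic pieces. The same holds for nonempty affine preimages of hyperbolicity cones, and for the gradient of the Moreau–Yosida regularization of the maximum eigenvalue of an affine matrix function. For analytic constraint mappings into hyperbolicity cones it holds under Robinson's condition, on open sets where the projection is single-valued and locally Lipschitz. Codimension two is optimal: on a set of this codimension the order of semismoothness can be arbitrarily small, already for spectrahedra in $\mathbb R^3$. We also show that, in the known pointwise theorem for affine constraints, nondegeneracy can be replaced by the existence of one Lipschitz selection of multipliers.

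**Key words:** Projection mappings, strong semismoothness, degeneracy, spectrahedra, hyperbolicity cones, maximum eigenvalue functions, Moreau–Yosida regularization.

## 1. Introduction

We study the dependence on $y\in X=\mathbb R^n$ of the solution of

$$\min\ \tfrac12\|x-y\|^2\quad\text{s.t.}\quad G(x)\in K, \tag{1}$$

where $G$ maps $X$ into a Euclidean space $Y$ and $K\subseteq Y$ is closed and convex. The feasible set is $C=G^{-1}(K)$, and the solution mapping is the metric projection $\Pi_C$. When $G$ is affine and $K$ is the positive semidefinite cone $S^l_+$, the set $C$ is a spectrahedron.

Strong semismoothness is the property behind the quadratic convergence of nonsmooth Newton methods [15]. It holds for the projections onto the semidefinite cone [18] and the second-order cone [5]. Goh and Meng [9] proved that, for affine $G$, it passes from $\Pi_K$ to $\Pi_C$ under the *nondegeneracy* condition

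$$JG(\bar x)X+\operatorname{lin}T_K(G(\bar x))=Y,\qquad \bar x=\Pi_C(\bar y), \tag{2}$$

together with an assumption on the generalized Jacobian of $\Pi_K$, which they verified for these two cones. They also treated nonlinear $G$ and the Moreau–Yosida regularization of the maximum eigenvalue function. Related results under nondegeneracy are in [13, 17].

Less is known without (2). Bolte, Daniilidis and Lewis [1] showed that a locally Lipschitz semialgebraic mapping is $\gamma$-order semismooth at each point, for some $\gamma>0$. Wang and Xiu [20] obtained strong semismoothness for slices of one second-order cone. In the other direction, Chen, Ma and Sun [4] constructed, for each $\gamma>0$, a spectrahedron whose projection is not $\gamma$-order semismooth. Thus (2) cannot simply be deleted from the theorem of [9].

We determine how large the set of failure can be when (2) is deleted. Every semialgebraic mapping is analytic outside a set of codimension one. This says nothing about the points of nondifferentiability, which are the reason for studying semismoothness, and for general convex semialgebraic sets it cannot be improved (Example 3.1). Our results are as follows.

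* Let $G$ be affine, let $K$ be a hyperbolicity cone, and let $C\neq\emptyset$. Then $\Pi_C$ is strongly semismooth, and has locally at most two analytic pieces, outside a closed set of dimension at most $n-2$ (Theorem 3.1). No constraint qualification is needed. The result covers all products of orthants, second-order cones and semidefinite cones.
* The same holds locally for analytic $G$ under Robinson's condition, where $\Pi_C$ is single-valued and locally Lipschitz (Theorem 3.2). Robinson's condition cannot be dropped, and "analytic" cannot be weakened to $C^\infty$.
* The same holds, for arbitrary data, for the Moreau–Yosida regularization of the maximum eigenvalue of an affine matrix function (Theorem 5.1).
* For spectrahedra the bound $n-2$ is attained for every $n\ge3$, with arbitrarily small order of semismoothness (Theorem 5.2). In [4] the ambient dimension grows as the order decreases. Here it can be kept equal to three, at the price of larger matrices.

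These theorems bound the exceptional set but do not locate it. As a complement, Theorem 3.3 shows that, for any closed convex $K$ and affine $G$, a Lipschitz selection of multipliers suffices to transfer (strong) semismoothness at a given point. This contains the conclusion of [9, Theorem 3.1] about the projection.

The starting point is Rellich's theorem [16]: real roots of a monic polynomial that has only real roots and analytic coefficients in one variable have no fractional exponents. The main step, Proposition 3.1, shows that this property survives minimization, in the convex case, for a dense set of linear perturbations. Its proof uses the rescaling in the proof of Rellich's theorem given by Kurdyka and Paunescu [10], and Pawłucki's Puiseux theorem with parameters [14]. We then describe the projection by a partial conjugate, a device related to the $\mathcal U$-Lagrangian [11].

Section 2 collects the tools, and Section 3 contains the general theorems. Section 4 specializes them to the standard cones. Section 5 treats the maximum eigenvalue function and proves sharpness.

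## 2. Preliminaries

For a locally Lipschitz mapping $P$, we write $JP$ for its derivative and $\partial P$ for Clarke's generalized Jacobian. For a convex function, $\partial f$ is the subdifferential. The tangent and normal cones of $K$ are $T_K$ and $N_K$. A *box* is a product of compact intervals of positive length, and "analytic" means real analytic.

DEFINITION 2.1. Consider the residual

$$P(y)-P(\bar y)-V(y-\bar y),\qquad V\in\partial P(y),\quad y\to\bar y. \tag{3}$$

The mapping $P$ is *G-semismooth* at $\bar y$ if (3) is $o(\|y-\bar y\|)$, and *strongly G-semismooth* if it is $O(\|y-\bar y\|^2)$. The letter G is dropped if $P$ is also directionally differentiable at $\bar y$. With the bound $O(\|y-\bar y\|^{1+\gamma})$ and directional differentiability, $P$ is *$\gamma$-order semismooth*.

DEFINITION 2.2. A mapping $P$ is *two-piece analytic* at $\bar y$ if, on a neighborhood of $\bar y$, there are an analytic function $\eta$ with $\nabla\eta\ne0$ and analytic mappings $P_+,P_-$ such that $P=P_+$ where $\eta\ge0$ and $P=P_-$ where $\eta\le0$. We denote by $E(P)$ the set of points at which $P$ is not two-piece analytic.

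The case $P_+=P_-$ is allowed. The set $E(P)$ is closed in the domain of $P$.

LEMMA 2.1. *If $P$ is two-piece analytic at $\bar y$, then it is strongly semismooth at $\bar y$.*

*Proof.* We may assume $\eta(\bar y)=0$, so that $P(\bar y)=P_\pm(\bar y)$. The mapping $P$ is locally Lipschitz. Each $V\in\partial P(y)$ is a convex combination of those $JP_\pm(y)$ for which $P_\pm(y)=P(y)$. Taylor's formula therefore bounds (3) by $O(\|y-\bar y\|^2)$. For each $h$, the analytic function $t\mapsto\eta(\bar y+th)$ has constant sign for small $t>0$, which gives directional differentiability. □

We call a set or mapping *definable* if it is globally subanalytic. We use the following facts [6, 19].

**(S1)** Semialgebraic sets and restrictions of analytic functions to boxes are definable. Definability is preserved by first-order constructions, such as maximization over a definable set.

**(S2)** The domain of a definable mapping is a finite union of definable analytic cells on which the mapping is analytic. A cell of dimension $n-1$ in $\mathbb R^n$ is, after a permutation of coordinates, the graph of an analytic function over an open set.

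**(S3)** (Puiseux theorem with parameters; [14], [19, Proposition 1.8.6].) Let $U\subseteq\mathbb R^k$ be open and definable. Let $\phi$ be continuous and definable on a neighborhood of $U\times\{0\}$ in $U\times[0,\infty)$. Then there are an integer $N\ge1$ and a definable set $Z\subset U$ with $\dim Z<k$ such that $(a,\tau)\mapsto\phi(a,\tau^N)$, $\tau\ge0$, extends analytically near $(a_0,0)$ for every $a_0\in U\setminus Z$.

A function of $s\ge0$ is *right-analytic* if it agrees with a convergent power series for small $s\ge0$.

LEMMA 2.2. *In the setting of* (S3), *suppose that $\phi(a,\cdot)$ is right-analytic for all $a$ in a dense subset of $U$. Then $\phi$ extends analytically near $(a_0,0)$ for every $a_0\in U\setminus Z$.*

*Proof.* Near $(a_0,0)$ write $\phi(a,\tau^N)=\sum_j\phi_j(a)\tau^j$. If $N$ does not divide $j$, then $\phi_j$ vanishes on a dense set, hence identically. The convergent series $\sum_j\phi_{Nj}(a)s^j$ is the extension. □

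DEFINITION 2.3. A function $f$ on an open set is a *root function* if, near each point, $f(x)$ is the largest root of a monic polynomial $Q(x,\cdot)$ whose coefficients are analytic in $x$ and whose roots are all real.

Root functions are continuous, and their restrictions to boxes are definable. Analytic functions, the Euclidean norm and $\lambda_{\max}$ are root functions. The class is closed under composition with analytic mappings and under multiplication by positive constants. It is also closed under finite maxima and sums: if two polynomials have roots $\lambda_i$ and $\mu_j$, use their product and $\prod_{i,j}(z-\lambda_i-\mu_j)$, respectively.

The next lemma is the rescaling step of [10, Section 3].

LEMMA 2.3. *Let $f$ be a root function near $0\in\mathbb R^k$ with $f(0)=0$. There is a root function $g$ on a neighborhood of $\mathbb R^k\times\{0\}$ such that $f(s\zeta)=s\,g(\zeta,s)$ on this neighborhood for $s\ge0$. In particular, $g(\cdot,0)=f'(0;\cdot)$ is continuous and positively homogeneous.*

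*Proof.* By the Weierstrass preparation theorem, we can discard the factor of $Q$ whose roots at $\zeta=0$ are negative. So let $Q=z^r+\sum_{j=1}^r b_j(\zeta)z^{r-j}$ with all $b_j(0)=0$.

The sum of the squares of the roots is analytic, nonnegative and zero at the origin. Hence it is $O(\|\zeta\|^2)$. Thus all roots are $O(\|\zeta\|)$, and $b_j=O(\|\zeta\|^j)$. It follows that $s^{-j}b_j(s\zeta)$ is analytic near $\mathbb R^k\times\{0\}$.

The monic polynomial $s^{-r}Q(s\zeta,sz)$ has only real roots for $s\ne0$, and by continuity also for $s=0$. Let $g$ be its largest root. □

We call a cone $K\subseteq Y$ *hyperbolic* if it is a linear subspace or a closed hyperbolicity cone in its span. The latter means that there are a homogeneous polynomial $\pi$ of positive degree on $\operatorname{span}K$ and a unit vector $e\in\operatorname{span}K$ with $\pi(e)>0$ such that:

* $t\mapsto\pi(te-z)$ has only real roots for each $z\in\operatorname{span}K$;
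* $K=\{z\in\operatorname{span}K:\lambda_{\min}(z)\ge0\}$, where $\lambda_{\min}(z)$ is the smallest of these roots.

The function $\lambda_{\min}$ is concave and positively homogeneous [7]. Products of hyperbolic cones are hyperbolic. Every face of a hyperbolic cone is hyperbolic [12, Corollary 3.4].

## 3. Semismoothness of Projection Mappings

We first prove a version of Rellich's theorem for conjugate functions. The case $n=0$, in which $B$ and $W$ are single points, is included.

PROPOSITION 3.1. *Let $B\subset\mathbb R^n$ be a box. Let $f$ be a root function near $B\times\{0\}\subset\mathbb R^n\times\mathbb R$ such that $f(\cdot,s)$ is convex on $B$ for all small $s\ge0$. Put*

$$\phi(c,s)=\max_{x\in B}\{\langle c,x\rangle-f(x,s)\}.$$

*Let $W\subseteq\mathbb R^n$ be an open set such that, for every $c\in W$, the maximum for $s=0$ is attained at an interior point of $B$. Then $\phi(c,\cdot)$ is right-analytic for all $c$ in a dense subset of $W$.*

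*Proof.* Suppose the assertion fails. Then we can replace $W$ by an open ball containing no $c$ for which $\phi(c,\cdot)$ is right-analytic. The function $\phi$ is continuous and definable. By (S3), after shrinking the ball,

$$\phi(c,s)=\sum_{j\ge0}\phi_j(c)s^{j/N}$$

with analytic coefficients. Take the least $j$ not divisible by $N$ with $\phi_j\not\equiv0$, and shrink $W$ so that $\phi_j$ has no zeros. Then $\alpha=j/N$ is the least noninteger exponent of $\phi(c,\cdot)$ for every $c\in W$.

Call a triple $(f,B,W)$ that satisfies the hypotheses and has this last property a *counterexample of exponent $\alpha$*. Since $\phi$ is bounded near $s=0$, we always have $\alpha>0$. Choose a counterexample with $n$ minimal and, for this $n$, with $\lfloor\alpha\rfloor$ minimal.

Shrinking $W$ preserves $\alpha$, so we may assume that the convex function $\phi_0=\phi(\cdot,0)$ is analytic on the ball $W$. For $s=0$ every maximizer is a subgradient of $\phi_0$. Hence the maximizer is unique and equals $\nabla\phi_0(c)\in\operatorname{int}B$.

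*Case 1: $\nabla^2\phi_0\equiv0$ on $W$.* The maximizer does not depend on $c$. After translating $x$ and subtracting a constant from $f$, it is $0$ and $f(0,0)=0$. Let $2\varepsilon$ be the radius of $W$, and let $W_1$ be the concentric ball of radius $\varepsilon$. Since $f(x,0)\ge\langle c,x\rangle$ for all $c\in W$,

$$f(x,0)\ge\langle c,x\rangle+\varepsilon\|x\|\qquad(x\in B,\ c\in W_1). \tag{4}$$

Apply Lemma 2.3 to $f$ at $(0,0)$. Put $\ell=g(\cdot,0)$ and $f_1(\omega,s)=g((\omega,1),s)$. Then $f_1$ is a root function near $\mathbb R^n\times\{0\}$, and

$$f(s\omega,s)=s f_1(\omega,s)\qquad(s\ge0).$$

On any given box, $f_1(\cdot,s)$ is convex for small $s>0$, and by continuity for $s=0$.

By (4), $\ell(\omega,0)\ge\langle c,\omega\rangle+\varepsilon\|\omega\|$ for $c\in W_1$. Continuity and homogeneity of $\ell$ give

$$f_1(\omega,0)=\ell(\omega,1)=\ell(\omega,0)+o(\|\omega\|)\qquad(\|\omega\|\to\infty).$$

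Hence there is a large cube $B_1$ centered at $0$ such that

$$\langle c,\omega\rangle-f_1(\omega,s)<-f_1(0,s)$$

for all $\omega\in\operatorname{bd}B_1$, all $c\in W_1$ and all small $s\ge0$.

So the maximum $\hat\phi(c,s)=\max_{\omega\in B_1}\{\langle c,\omega\rangle-f_1(\omega,s)\}$ is attained in $\operatorname{int}B_1$. For small $s>0$ we have $sB_1\subset B$, and concavity gives

$$\phi(c,s)=s\,\hat\phi(c,s).$$

Thus $(f_1,B_1,W_1)$ is a counterexample of exponent $\alpha-1$ in the same dimension. This contradicts the minimality of $\lfloor\alpha\rfloor$.

*Case 2: $\nabla^2\phi_0\not\equiv0$ on $W$.* The Hessian is positive semidefinite, so one of its diagonal entries, say the first, is positive on a smaller ball. Write $x=(u,w)$, $c=(p,q)$ and $B=I\times B'$, with $u,p\in\mathbb R$. After shrinking $W$, the mapping $(p,q)\mapsto(\partial_p\phi_0(p,q),q)$ is a diffeomorphism of $W$ onto an open set $W'$. Define

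$$\psi(u,q,s)=\max_{w\in B'}\{\langle q,w\rangle-f(u,w,s)\}.$$

For $(u,q)\in W'$ and $s=0$, this maximum is attained at the interior point $\nabla_q\phi_0(p,q)$. By the minimality of $n$, the proposition applies to $f(u,\cdot,\cdot)$ for each fixed $u$. Hence $\psi(u,q,\cdot)$ is right-analytic on a dense subset of $W'$. By Lemma 2.2, $\psi$ extends analytically near some $(u_0,q_0,0)$ with $(u_0,q_0)\in W'$. Let $c_0=(p_0,q_0)$ be the corresponding point of $W$.

We have

$$\phi(p,q,s)=\max_{u\in I}\{pu+\psi(u,q,s)\},$$

and $\psi$ is concave in $u$. For $s=0$, optimality gives $p+\partial_u\psi(\partial_p\phi_0(p,q),q,0)=0$ near $c_0$. Differentiating in $p$ shows that $\partial_u^2\psi(u_0,q_0,0)\ne0$.

The implicit function theorem now gives an analytic solution $u(s)$ of $p_0+\partial_u\psi(u,q_0,s)=0$ with $u(0)=u_0$. By concavity, $u(s)$ is a maximizer for small $s\ge0$. Therefore $\phi(c_0,s)=p_0u(s)+\psi(u(s),q_0,s)$ is right-analytic, a contradiction. □

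LEMMA 3.1. *Let $\mathcal H\subseteq\mathbb R^n$ be contained in the closure of its interior, let $\bar y\in\mathcal H$, and let $\chi:\mathcal H\to\mathbb R^n$ be Lipschitz. Suppose that $\Phi$ is analytic near $\chi(\bar y)$ and that $\Phi(\chi(y))=y$ for $y\in\mathcal H$ near $\bar y$. Then $\chi$ extends analytically near $\bar y$.*

*Proof.* At almost every interior point $y$ near $\bar y$ we have $J\Phi(\chi(y))J\chi(y)=I$. So $\|J\Phi(\chi(y))^{-1}\|$ is at most the Lipschitz constant of $\chi$. Letting $y\to\bar y$ shows that $J\Phi(\chi(\bar y))$ is invertible. The local inverse of $\Phi$ is the extension. □

The following proposition is the common source of our codimension-two theorems.

PROPOSITION 3.2. *Let $\mathcal O\subseteq\mathbb R^n$ be open and definable, and let $P:\mathcal O\to\mathbb R^n$ be definable and locally Lipschitz. Suppose that for each $\bar y\in\mathcal O$ there are $\theta\in\mathbb R$ and a convex root function $f$ on an open ball around $P(\bar y)$ such that*

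$$y-\theta P(y)\in\partial f(P(y))\qquad\text{for all $y$ near $\bar y$.} \tag{5}$$

*Then $E(P)$ is contained in a definable set of dimension at most $n-2$. In particular, it is empty if $n=1$.*

*Proof.* *Step 1: reduction to one side of a hypersurface.* Decompose $\mathcal O$ as in (S2). The open cells do not meet $E(P)$, and cells of dimension at most $n-2$ can be ignored. Consider a cell $S$ of dimension $n-1$. Up to the order of the coordinates, $S=\{y(a,0):a\in U\}$, where $y(a,t)=(a,\eta(a)+t)$.

We claim that, for each sign, $t\mapsto P(y(a,\pm t))$ is right-analytic for all $a$ in a dense subset of $U$. By Lemma 2.2, the claim implies that $P$ is two-piece analytic on $S$ outside a definable set of dimension at most $n-2$. So the claim proves the proposition.

The two signs are treated alike, and we take the sign $+$. It suffices to find one such $a$ in an arbitrary ball $U_0\subseteq U$, so we may shrink $U_0$ freely. By (S3), we may assume that

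$$x(a,\tau)=P(y(a,\tau^N)),\qquad c(a,\tau)=y(a,\tau^N)-\theta x(a,\tau)$$

extend analytically to $U_0\times(-\delta,\delta)$. We may also assume that, for $\tau\ge0$, we have $c\in\partial f(x)$ with a single pair $(f,\theta)$, and that $x$ stays in the interior of a box $B$ contained in the domain of $f$.

*Step 2: the image of the hypersurface.* Shrink $U_0$ so that $x(\cdot,0)$ has constant rank $d\le n-1$ and, by (S2), so that $f(x(\cdot,0))$ is analytic. By the rank theorem, after shrinking again we can split the coordinates as $x=(u,w)\in\mathbb R^d\times\mathbb R^{n-d}$ in such a way that $u(\cdot,0)$ is a submersion and

$$w(a,0)=M(u(a,0))$$

with $M$ analytic. The function $F(u)=f(u,M(u))$ is analytic, because the submersion has local analytic sections. Split $c=(p,q)$ in the same way.

If $(p,q)\in\partial f(u,M(u))$, the subgradient inequality along the graph of $M$ gives $p=\nabla F(u)-JM(u)^Tq$. Thus, whenever $P(y)$ lies on this graph,

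$$y=\Phi_0(u,q):=\big(\nabla F(u)-JM(u)^Tq+\theta u,\ q+\theta M(u)\big). \tag{6}$$

This applies to $y=y(a,0)$. Since $y(\cdot,0)$ is an immersion, so is $a\mapsto(u(a,0),q(a,0))$.

After reducing $U_0$ and $\delta$, the function

$$r(a,\tau)=w(a,\tau)-M(u(a,\tau))$$

is defined and analytic, and $r(a,0)=0$.

Suppose first that $r\equiv0$. Then (6) holds on the closed positive side of $S$, where $(u,q)$ is a Lipschitz function of $y$. By Lemma 3.1 this function extends analytically across $S$. So does $P=(u,M(u))$, and the claim follows.

*Step 3: coordinates on the hypersurface.* Now let $r\not\equiv0$. Write $r=\tau^k\beta(a,\tau)$ with $k\ge1$ and $\beta(\cdot,0)\not\equiv0$. After shrinking and reordering the coordinates of $w$, the first component $\beta_1$ has a constant sign $\sigma\in\{-1,1\}$. Write $w=(w_1,w')$ and $q=(q_1,q')$. We show that

$$a\mapsto(u(a,0),q'(a,0))\in\mathbb R^{n-1} \tag{7}$$

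is a local diffeomorphism.

Let $a,b\in U_0$ satisfy $u(a,0)=u(b,0)$. Since $u(\cdot,0)$ is a submersion, there are points $b_\tau\to b$, as $\tau\downarrow0$, with $u(b_\tau,0)=u(a,\tau)$. Then

$$x(a,\tau)-x(b_\tau,0)=(0,\tau^k\beta(a,\tau)).$$

Monotonicity of $\partial f$ gives $\langle q(a,\tau)-q(b_\tau,0),\beta(a,\tau)\rangle\ge0$. In the limit,

$$\langle q(b,0),\beta(a,0)\rangle\le\langle q(a,0),\beta(a,0)\rangle.$$

Thus, on the fiber of $u(\cdot,0)$ through $a$, the function $b\mapsto\langle q(b,0),\beta(a,0)\rangle$ is maximal at $b=a$.

Let $\dot a$ lie in the kernel of the derivative of (7) at $a$, and let $\dot q$ be the derivative of $q(\cdot,0)$ along $\dot a$. The vector $\dot a$ is tangent to the fiber, so $\langle\dot q,\beta(a,0)\rangle=0$. Since $\dot q'=0$ and $\beta_1\ne0$, we get $\dot q_1=0$. As $(u,q)$ is an immersion, $\dot a=0$.

Hence, after shrinking $U_0$, (7) is a diffeomorphism onto an open set $W'$.

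*Step 4: a partial conjugate.* Let $B'$ be the factor of $B$ in the coordinates $w'$, and let $M_1$ be the first component of $M$. Put

$$\psi(u,q',s)=\max_{w'\in B'}\{\langle q',w'\rangle-f(u,M_1(u)+\sigma s,w')\}.$$

After a further shrinking, $\psi$ is continuous and definable for $(u,q')\in W'$ and small $s\ge0$. For $s=0$, the maximum is attained at the interior point $w'(a,0)$, because $c(a,0)\in\partial f(x(a,0))$.

For each fixed $u$, Proposition 3.1 applies to $(w',s)\mapsto f(u,M_1(u)+\sigma s,w')$. By Lemma 2.2 there is $a_0\in U_0$ such that $\psi$ has an analytic extension $\tilde\psi$ near $(u(a_0,0),q'(a_0,0),0)$. Set

$$v=(u,w_1),\qquad h(v,q')=\tilde\psi\big(u,q',\sigma(w_1-M_1(u))\big).$$

The function $h$ is analytic. On the open set where $\sigma(w_1-M_1(u))>0$, it coincides with

$$H(v,q')=\max_{w'\in B'}\{\langle q',w'\rangle-f(v,w')\}.$$

For $a$ near $a_0$ and small $\tau>0$, the point $(v,q')(a,\tau)$ lies in this open set, since $\sigma\tau^k\beta_1>0$. At this point, $c\in\partial f(x)$ shows that $w'(a,\tau)$ attains the maximum, and that

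$$H(v,\tilde q')\ge H(v,q')+\langle w',\tilde q'-q'\rangle,\qquad H(\tilde v,q')\le H(v,q')-\langle(p,q_1),\tilde v-v\rangle$$

for $\tilde q'$ near $q'$ and $\tilde v$ near $v$. Therefore $w'=\nabla_{q'}h$ and $(p,q_1)=-\nabla_vh$. It follows that

$$P(y)=\big(v,\nabla_{q'}h(v,q')\big),\qquad y=\big(\theta v-\nabla_vh(v,q'),\ q'+\theta\nabla_{q'}h(v,q')\big). \tag{8}$$

By continuity, (8) holds on the closed positive side of $S$ near $y(a_0,0)$. There $(v,q')$ is a Lipschitz function of $y$. By Lemma 3.1 and the second equation of (8), this function extends analytically. By the first equation, so does $P$. This proves the claim. □

To apply the proposition to (1), we use the KKT system

$$y-x=JG(x)^*\Lambda,\qquad\Lambda\in N_K(G(x)), \tag{9}$$

and Robinson's condition

$$JG(\bar x)X+T_K(G(\bar x))=Y, \tag{10}$$

which is weaker than (2).

LEMMA 3.2. *Let $K$ be hyperbolic and $G$ analytic. Suppose that $P=\Pi_C$ is single-valued and continuous near $\bar y$, and that* (10) *holds at $\bar x=P(\bar y)$. Then* (5) *holds for some $\theta$ and some convex root function $f$ on a ball around $\bar x$.*

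*Proof.* Write $z=z_1+z_2$ with $z_1\in\operatorname{span}K$ and $z_2\perp\operatorname{span}K$, and put

$$\varphi(z)=\max\{0,-\lambda_{\min}(z_1)\}+\|z_2\|.$$

The first term is omitted if $K$ is a subspace. Then $\varphi$ is a sublinear root function that vanishes on $K$. Since $z_1+\max\{0,-\lambda_{\min}(z_1)\}e\in K$, we have $\varphi\ge\operatorname{dist}(\cdot,K)$.

Condition (10) persists at nearby feasible points. Hence, for $y$ near $\bar y$, (9) has a solution $\Lambda$ at $x=P(y)$ [2, Theorem 3.9]. These multipliers are bounded by some $\rho>0$. Otherwise, normalizing and passing to the limit would give a nonzero $\Lambda\in N_K(G(\bar x))$ with $JG(\bar x)^*\Lambda=0$, contrary to (10).

Set $f=\rho\,\varphi\circ G+\frac\kappa2\|\cdot\|^2$, which is a root function. Since $\rho\varphi$ is the support function of a compact set, $f$ is convex on a ball around $\bar x$ when $\kappa$ is large.

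A multiplier $\Lambda$ lies in the polar cone of $K$ and is orthogonal to $G(x)$. Therefore $\langle\Lambda,z\rangle\le\rho\operatorname{dist}(z,K)\le\rho\varphi(z)$ for all $z$, with equality at $z=G(x)$. So the smooth function $\langle\Lambda,G(\cdot)\rangle+\frac\kappa2\|\cdot\|^2$ minorizes $f$ and touches it at $x$. Its gradient $y-x+\kappa x$ belongs to $\partial f(x)$. This is (5) with $\theta=1-\kappa$. □

### 3.1. CASE I: AFFINE CONSTRAINTS

THEOREM 3.1. *Let $K$ be a hyperbolic cone, let $G:\mathbb R^n\to Y$ be affine, and suppose that $C=G^{-1}(K)$ is nonempty. There is a closed set $E$, contained in a finite union of analytic submanifolds of dimension at most $n-2$, such that $\Pi_C$ is two-piece analytic and strongly semismooth at every point of $\mathbb R^n\setminus E$.*

*Proof.* Choose $x_0\in\operatorname{ri}C$, and let $\mathcal F$ be the face of $K$ with $G(x_0)\in\operatorname{ri}\mathcal F$. Since $G(x_0)\in\operatorname{ri}G(C)$, we have $G(C)\subseteq\mathcal F$, so $C=G^{-1}(\mathcal F)$. The cone $\mathcal F$ is hyperbolic.

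Let $A$ be the linear part of $G$, and put $Y_0=AX+\operatorname{span}\mathcal F$. Then $G$ maps $X$ into $Y_0$. For $x\in C$ and $z\in\mathcal F$,

$$z-G(x_0)=A(x-x_0)+(z-G(x))\in AX+T_{\mathcal F}(G(x)).$$

The set $\mathcal F-G(x_0)$ is a neighborhood of $0$ in $\operatorname{span}\mathcal F$. Hence $AX+T_{\mathcal F}(G(x))=Y_0$. Thus (10) holds at every point of $C$ once $(K,Y)$ is replaced by $(\mathcal F,Y_0)$.

The mapping $\Pi_C$ is semialgebraic and nonexpansive. By Lemma 3.2, Proposition 3.2 applies with $\mathcal O=\mathbb R^n$. Take $E=E(\Pi_C)$, and use (S2) and Lemma 2.1. □

### 3.2. CASE II: ANALYTIC CONSTRAINTS

THEOREM 3.2. *Let $K$ be a hyperbolic cone and let $G:\mathbb R^n\to Y$ be analytic. Let $\mathcal O$ be an open set on which $\Pi_C$ is single-valued and locally Lipschitz. Suppose that* (10) *holds at every point of $\Pi_C(\mathcal O)$. Then $\Pi_C$ is two-piece analytic and strongly semismooth on $\mathcal O\setminus E$, where $E$ is closed in $\mathcal O$ and is locally contained in a finite union of analytic submanifolds of dimension at most $n-2$.*

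*Proof.* Take an open ball whose closure lies in $\mathcal O$. The nearest points to the points of this ball lie in a fixed box, on which $G$ is definable. So $\Pi_C$ is definable on the ball. Apply Lemma 3.2, Proposition 3.2 and Lemma 2.1. □

If $C$ is nonempty and convex, then $\Pi_C$ is single-valued and Lipschitz on all of $\mathbb R^n$. In the next two examples $C$ is convex, and the conclusion fails along a ray in $\mathbb R^2$.

EXAMPLE 3.1. Let $K=\mathbb R_+$ and $G(x)=x_2^3-x_1^8$. Then $C$ is the epigraph of $|x_1|^{8/3}$, and (10) fails at the origin. Fix $\mu>0$, let $\bar y=(0,-\mu)$, and take $y=(y_1,-\mu)$ with $y_1>0$ small. The first coordinate $t$ of $\Pi_C(y)$ satisfies

$$y_1=t+\tfrac83(\mu+t^{8/3})t^{5/3}.$$

The first coordinate of (3) is

$$t-y_1\,\frac{dt}{dy_1}=\tfrac{16}9\mu t^{5/3}(1+o(1)).$$

So $\Pi_C$ is not strongly semismooth at any point $(0,-\mu)$. Hence (10) cannot be omitted from Theorem 3.2, and Theorem 3.1 does not extend to all convex semialgebraic sets. □

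EXAMPLE 3.2. Let $g(t)=\delta e^{-1/t^2}\sin(1/t)$ with $g(0)=0$, where $\delta>0$ is so small that $|g''|\le1$. Put

$$C=\{x:\ x_2\ge x_1^2+g(x_1),\ \ x_2\ge x_1^2-g(x_1)\}.$$

The constraints are convex and $C^\infty$, and (10) holds everywhere. For $t_j=1/(j\pi)$, the point $x^j=(t_j,t_j^2)$ is a vertex of $C$, and $(2t_j,-1)$ is interior to its normal cone. So, for $\mu>0$, the projection is constant near $y^j=x^j+\mu(2t_j,-1)$.

With $\bar y=(0,-\mu)$, the residual (3) at $y^j$ has norm $\|x^j\|\ge t_j$, while $\|y^j-\bar y\|=O(t_j)$. Thus $\Pi_C$ is not even semismooth at any point $(0,-\mu)$. Analyticity in Theorem 3.2 cannot be weakened to $C^\infty$. □

### 3.3. CASE III: LIPSCHITZ MULTIPLIERS

We now give a condition at a prescribed point, with $K$ an arbitrary closed convex set. The proof uses a bilinear form of the residual, as in the semismooth* property of Gfrerer and Outrata [8].

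THEOREM 3.3. *Let $K$ be closed and convex, and let $G$ be twice continuously differentiable. Suppose that near $\bar y$ the mapping $x(\cdot)=\Pi_C(\cdot)$ is single-valued and Lipschitz, and that* (9) *has a Lipschitz solution $\Lambda(\cdot)$. Put $\bar x=x(\bar y)$ and $\bar\zeta=G(\bar x)+\Lambda(\bar y)$.*

(i) *If $\Pi_K$ is G-semismooth at $\bar\zeta$, then $\Pi_C$ is G-semismooth at $\bar y$.*

(ii) *If $\Pi_K$ is strongly G-semismooth at $\bar\zeta$ and $J^2G$ is Lipschitz near $\bar x$, then $\Pi_C$ is strongly semismooth at $\bar y$.*

(iii) *If $G$ is affine and $\Pi_K$ is semismooth at $\bar\zeta$, then $\Pi_C$ is semismooth at $\bar y$.*

*Proof.* Put $u=y-x$, $z=G(x)$ and $\zeta=z+\Lambda$, so that $z=\Pi_K(\zeta)$. Let $x(\cdot)$ be differentiable at a point $y$ near $\bar y$. Its derivative $V$ is symmetric, because $x(\cdot)$ is the gradient of $\frac12\|\cdot\|^2-\frac12\operatorname{dist}^2(\cdot,C)$.

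Fix a unit vector $d$. Choose $t_j\downarrow0$ along which the difference quotients of $\Lambda$ at $y$ in direction $d$ converge, and denote limits of difference quotients along $t_j$ by dots. These limits are bounded uniformly in $y$ and $d$. By Clarke's mean value theorem [3], $\dot z=V_K\dot\zeta$ for some $V_K\in\partial\Pi_K(\zeta)$. The operator $V_K$ is self-adjoint [13, Proposition 1].

Let $\Delta$ denote increments from $\bar y$ to $y$. With $A=JG(x)$ and $H=\nabla^2\langle\Lambda,G\rangle(x)$,

$$\dot z=A\dot x,\quad\dot u=A^*\dot\Lambda+H\dot x,\quad\Delta z=A\Delta x+R_1,\quad\Delta u=A^*\Delta\Lambda+H\Delta x+R_2.$$

The remainders are $o(\|\Delta y\|)$, and they are $O(\|\Delta y\|^2)$ in case (ii). Using $d=\dot x+\dot u$ and the symmetry of $V$, $H$ and $V_K$, we obtain

$$\begin{aligned}\langle\Delta x-V\Delta y,d\rangle&=\langle\Delta x,\dot u\rangle-\langle\Delta u,\dot x\rangle\\&=\langle\Delta z,\dot\Lambda\rangle-\langle\Delta\Lambda,\dot z\rangle-\langle R_1,\dot\Lambda\rangle-\langle R_2,\dot x\rangle\\&=\langle\Delta z-V_K\Delta\zeta,\dot\zeta\rangle-\langle R_1,\dot\Lambda\rangle-\langle R_2,\dot x\rangle.\end{aligned}$$

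Here $\Delta z-V_K\Delta\zeta$ is the residual (3) of $\Pi_K$, and $\|\Delta\zeta\|=O(\|\Delta y\|)$. This gives the required bound on (3) at points of differentiability. The bound extends to all of $\partial\Pi_C(y)$ by limits and convex combinations. This proves (i) and the estimate in (ii).

In case (ii), the estimate shows that $t\mapsto(x(\bar y+th)-\bar x)/t$, which is locally Lipschitz for $t>0$, has an essentially bounded derivative for small $t$. So it has a limit as $t\downarrow0$, and $\Pi_C$ is directionally differentiable at $\bar y$.

In case (iii), every cluster point $(\dot x,\dot\Lambda)$ of the difference quotients at $\bar y$ in direction $h$ satisfies

$$\dot x+A^*\dot\Lambda=h,\qquad A\dot x=\Pi_K'(\bar\zeta;A\dot x+\dot\Lambda).$$

The mapping $\Pi_K'(\bar\zeta;\cdot)$ is firmly nonexpansive. So the difference $(\delta x,\delta\Lambda)$ of two cluster points satisfies $0\le\langle A\delta x,\delta\Lambda\rangle=-\|\delta x\|^2$. Hence $\dot x$ is unique, which gives directional differentiability. □

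Part (i) of [9, Theorem 3.1] produces a Lipschitz multiplier, with the opposite sign convention, from nondegeneracy and the additional assumption made there. Theorem 3.3 shows that nothing else is needed for the conclusion about the projection. Its hypothesis is strictly weaker. For instance, listing an active constraint twice destroys (2), but a Lipschitz multiplier can be split equally between the two copies.

## 4. Second-Order and Semidefinite Cones

Let $K$ be a finite product of nonnegative orthants, second-order cones, semidefinite cones and zero cones $\{0\}$. The first three are hyperbolic with respect to the product of the coordinates, the Lorentz form and the determinant. So $K$ is hyperbolic. Moreover, $\Pi_K$ is strongly semismooth [5, 18]. Theorems 3.1 and 3.3 give the following result.

COROLLARY 4.1. *Let $K$ be such a product, let $G$ be affine, and let $C\ne\emptyset$. The points at which $\Pi_C$ is not strongly semismooth lie in a closed set of dimension at most $n-2$. None of them has a neighborhood on which* (9) *admits a Lipschitz multiplier.*

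Unlike a hypersurface, a set of codimension two is missed by almost every translate of a curve.

COROLLARY 4.2. *Under the assumptions of Theorem 3.1, let $y(\cdot)$ be a curve in $\mathbb R^n$ that is analytic on a neighborhood of $[0,1]$. For almost every $b\in\mathbb R^n$:*

(i) *$\Pi_C$ is strongly semismooth at $y(t)+b$ for every $t\in[0,1]$;*

(ii) *$[0,1]$ is a finite union of closed intervals on each of which $t\mapsto\Pi_C(y(t)+b)$ is the restriction of an analytic mapping.*

*Proof.* The translates that meet $E$ correspond to the set $\{y'-y(t):y'\in E,\ t\in[0,1]\}$. This set lies in finitely many smooth images of manifolds of dimension at most $n-1$, so it is null. For any other $b$, (i) holds. Near each $t$, the function $\eta(y(\cdot)+b)$ from Definition 2.2 either vanishes identically or has isolated zeros. Compactness gives (ii). □

## 5. Maximum Eigenvalue Problem

Let $A_0,\dots,A_m$ be symmetric matrices of the same size, and let $\epsilon>0$. Put

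$$\bar f(x)=\lambda_{\max}\Big(A_0+\sum_{i=1}^mx_iA_i\Big),\qquad\hat f_\epsilon(y)=\min_x\Big\{\bar f(x)+\frac\epsilon2\|x-y\|^2\Big\}.$$

The minimizer $x(y)$ is unique, and $\nabla\hat f_\epsilon(y)=\epsilon(y-x(y))$. The epigraph $\Omega$ of $\bar f$ is a spectrahedron in $\mathbb R^{m+1}$, so Theorem 3.1 applies to $\Pi_\Omega$. In [9, Theorem 5.2], strong semismoothness of $x(\cdot)$ is proved under nondegeneracy. The next theorem makes no assumption on the matrices.

THEOREM 5.1. *The mappings $x(\cdot)$ and $\nabla\hat f_\epsilon$ are two-piece analytic and strongly semismooth outside a closed set contained in a finite union of analytic submanifolds of dimension at most $m-2$. This set is empty if $m=1$ and finite if $m=2$.*

*Proof.* The mapping $x(\cdot)$ is semialgebraic and nonexpansive. It satisfies (5) with $\theta=1$ and the convex root function $f=\bar f/\epsilon$. Apply Proposition 3.2 and Lemma 2.1. □

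The proof works for every convex semialgebraic root function on $\mathbb R^m$. An example is the sum of the $k$ largest eigenvalues of an affine symmetric matrix function. It is the largest root of $\prod_{|J|=k}(z-\sum_{i\in J}\lambda_i)$, whose coefficients are polynomials in $x$.

### 5.1. SHARPNESS OF THE CODIMENSION

THEOREM 5.2. *For every integer $k\ge3$ there are symmetric matrices $A_0,A_1,A_2$ of size $4k$ such that, for every $\gamma>1/k$:*

(i) *for every $\epsilon>0$, the mapping $x(\cdot)$ is not $\gamma$-order semismooth at $0\in\mathbb R^2$;*

(ii) *$\Pi_\Omega$ is not $\gamma$-order semismooth at any point $(0,0,-\mu)\in\mathbb R^3$ with $\mu>0$.*

*Consequently, the dimension bound is attained in Theorem 5.1 for every $m\ge2$, and in Theorem 3.1 by a spectrahedron for every $n\ge3$.*

*Proof.* We construct $\bar f$ with a kink along a curve of the form $\xi_2\approx\xi_1^{1+1/k}$.

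For $j\ge3$, let $T_j$ be the adjacency matrix of the path with $j-1$ vertices, and let $b_j^\pm=e_1\pm e_{j-1}\in\mathbb R^{j-1}$. For $\xi\in\mathbb R^2$ define the matrices of size $2k$

$$A^\pm(\xi)=\begin{pmatrix}0&\xi_1(b_{k+1}^\mp)^T&\xi_2(b_k^\pm)^T\\ \xi_1b_{k+1}^\mp&\xi_1T_{k+1}-I&0\\ \xi_2b_k^\pm&0&\xi_2T_k-I\end{pmatrix}.$$

Let $g_\pm=\lambda_{\max}(A^\pm)$, and let

$$\bar f=\lambda_{\max}(\operatorname{diag}(A^+,A^-))=\max\{g_+,g_-\}.$$

The largest eigenvalue of $A^\pm(0)$ is $0$ and is simple. So $g_\pm$ are analytic near $0$.

Put $D_j(t,z)=\det((1+z)I-tT_j)$. The $(1,j-1)$ entry of $((1+z)I-tT_j)^{-1}$ is $t^{j-2}/D_j(t,z)$. Taking a Schur complement shows that $g_\pm(\xi)$ is the solution near $0$ of

$$z-\alpha(\xi,z)\mp\beta(\xi,z)=0,\qquad\beta=\frac{2\xi_2^k}{D_k(\xi_2,z)}-\frac{2\xi_1^{k+1}}{D_{k+1}(\xi_1,z)}. \tag{11}$$

Here $\alpha$ is analytic, is $O(\|\xi\|^2)$, and is the same for both signs. In particular, $g_\pm(0)=0$ and $\nabla g_\pm(0)=0$. Hence $x(0)=0$ and $\Pi_\Omega(0,0,-\mu)=0$.

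Let $z_0(\xi)$ be the analytic solution of $z=\alpha(\xi,z)$ with $z_0(0)=0$. The left side of (11) equals $z-g_\pm(\xi)$ times an analytic function whose value at the origin is $1$. Evaluating at $z=z_0(\xi)$ and subtracting gives

$$g_+-g_-=U\cdot(U_2\xi_2^k-U_1\xi_1^{k+1}),$$

where $U,U_1,U_2$ are analytic and equal to $2$ at the origin.

By the implicit function theorem there is an analytic function $\nu$ with $\nu(0)=1$ such that $g_+=g_-$ along

$$\xi(t)=(t^k,\ t^{k+1}\nu(t)).$$

On this curve $\partial_2(g_+-g_-)=4k\,t^{k^2-1}(1+o(1))$. So, for small $t>0$, the gradient of $g_+-g_-$ at $\xi(t)$ is nonzero, and its orthogonal complement is the line $L_t=\mathbb R\,\xi'(t)$. Moreover,

$$\operatorname{dist}(\xi(t),L_t)=\frac{|\det(\xi(t),\xi'(t))|}{\|\xi'(t)\|}=\frac{t^{k+1}}k(1+o(1)). \tag{12}$$

Let $v(t)=\frac12(\nabla g_++\nabla g_-)(\xi(t))$. It belongs to $\partial\bar f(\xi(t))$, differs from both gradients, and is $O(t^k)$.

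(i) Put $y(t)=\xi(t)+v(t)/\epsilon$. Then $x(y(t))=\xi(t)$ and $\|y(t)\|=O(t^k)$.

We claim that $x(\cdot)$ maps a neighborhood of $y(t)$ into $\{g_+=g_-\}$. Otherwise there are $y^j\to y(t)$ with $\epsilon(y^j-x(y^j))=\nabla g_\pm(x(y^j))$ for one fixed sign. The limit $v(t)=\nabla g_\pm(\xi(t))$ is a contradiction.

Differentiating $(g_+-g_-)(x(y))=0$ and taking limits and convex combinations shows that every $V\in\partial x(y(t))$ has range in $L_t$. By (12),

$$\|x(y(t))-x(0)-Vy(t)\|\ge\frac{t^{k+1}}k(1+o(1)).$$

This is not $O(\|y(t)\|^{1+\gamma})$ when $k\gamma>1$.

(ii) Put $\tilde y(t)=(\xi(t),\bar f(\xi(t)))+\mu(v(t),-1)$. Its projection onto $\Omega$ is $(\xi(t),\bar f(\xi(t)))$, and its distance from $(0,0,-\mu)$ is $O(t^k)$.

Where $g_+\ne g_-$, the normals to $\Omega$ are multiples of $(\nabla g_+,-1)$ or of $(\nabla g_-,-1)$. The limit argument of (i) therefore shows that the first two coordinates of $\Pi_\Omega$ map a neighborhood of $\tilde y(t)$ into $\{g_+=g_-\}$. So the first two coordinates of every $V\in\partial\Pi_\Omega(\tilde y(t))$ have range in $L_t$, and (12) gives the same lower bound on the residual.

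Finally, add variables that do not appear in the matrices. Both mappings act as the identity on these variables. The failure sets then contain $\{0\}\times\mathbb R^{m-2}$ and the product of a ray with $\mathbb R^{n-3}$, respectively. □
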